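# A Complexity Transition in the Optimal Control of Nanomagnetic Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ ferromagnetically coupled particles which obey the stochastic Landau–Lifshitz–Gilbert equation and track a target profile at minimal quadratic running cost. The Hopf–Cole transformation linearizes the Bellman equation and leaves one control parameter $\gamma$, which is large when control is cheap. We show that $\gamma$ governs a transition in computational complexity, for every positive exchange constant, temperature and horizon, with thresholds independent of $N$.

For small $\gamma$, the value function and the optimal feedback can be approximated in randomized polynomial time on graphs of bounded degree. For large $\gamma$, we construct a target on the square array whose value function encodes the free energies of all sparse bipartite spin glasses with order $\sqrt N/\log N$ spins. Unless $\mathrm{NP}\subset\mathrm{P/poly}$, no circuits of polynomial size approximate this value function or its feedback. On the square array we give an algorithm of cost $\exp(C\sqrt N)$ for every $\gamma$, and the exponent $1/2$ is optimal under the non-uniform exponential time hypothesis. If the precession term is removed and the exchange is weak, the problem is polynomial for every fixed $\gamma$.

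## 1. Introduction

We study an ensemble of $N$ magnetic particles placed at the vertices of a graph $(\Lambda,E)$ of maximal degree at most $d$. The main example is the *square array* $\Lambda=\{1,\dots,\ell\}^2$ with nearest-neighbour edges and $N=\ell^2$, which is the geometry of a patterned storage medium. Three fields act on the magnetization $m_x\in\mathbb S^2$:

- the exchange field $J\sum_{y\sim x}(m_y-m_x)$, with one constant $J>0$ on all edges;
- the anisotropy and stray field $-Dm_x$, with a diagonal matrix $D$;
- the control field $C_{\rm ext}u_x$, with $C_{\rm ext}\neq0$.

For a damping constant $\alpha\ge0$ put
$$\Sigma(m)v=m\times v-\alpha\,m\times(m\times v),\qquad f_x(\mathbf m)=\Sigma(m_x)\Big(J\sum_{y\sim x}(m_y-m_x)-Dm_x\Big).$$
With independent Wiener processes $W_x$ in $\mathbb R^3$ and noise intensity $\nu>0$, the state equation is
$$dm_x=\big(f_x(\mathbf m)+C_{\rm ext}\Sigma(m_x)u_x\big)\,dt+\nu\,m_x\times\circ\,dW_x .\tag{1.1}$$

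**Problem 1.1.** Let $T,\delta,\lambda>0$, and let $\widetilde{\mathbf m}:[0,T]\to(\mathbb S^2)^N$ be piecewise constant. Approximate the value function
$$V(t,\mathbf m)=\inf_{\mathbf u}\mathbb E_{t,\mathbf m}\int_t^T\Big(\delta\,|\mathbf m(s)-\widetilde{\mathbf m}(s)|^2+\frac\lambda2|\mathbf u(s)|^2\Big)ds$$
and the optimal feedback $\bar{\mathbf u}$. The infimum is over adapted square-integrable controls, subject to (1.1).

Dunst and Prohl [12] constructed weak optimal controls. Jensen, Majee, Prohl and Schellnegger [19] proved that there is a unique strong optimal control. They also found that $e^{-\beta V}$ solves a linear equation, in which $\delta,\lambda,C_{\rm ext}$ appear only through $\gamma$, where
$$\beta=\frac{C_{\rm ext}^2(1+\alpha^2)}{\lambda\nu^2},\qquad\gamma=2\beta\delta .$$
They used a Monte-Carlo method for up to ten particles, and reported in [19, Remark 6.2] that it breaks down in a regime of large $\gamma$. This raises the question whether a better method can exploit the linear structure for large ensembles and cheap control.

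We show that this is possible for small $\gamma$ and, under standard complexity assumptions, impossible for large $\gamma$. Fix any *material data* $T,\nu,\alpha,J,D$. There are $0<\gamma_0\le\gamma_1<\infty$, independent of $N$, with the following properties.

- For $\gamma\le\gamma_0$, Problem 1.1 is solvable in randomized polynomial time. For every $\gamma$ it is solvable on the square array in time $e^{C\sqrt N}$, up to polynomial factors (Theorem 3.1).
- For $\gamma\ge\gamma_1$, each large square array has one target for which $\mathbf m\mapsto V(0,\mathbf m)$ encodes all sparse bipartite spin glasses with order $\sqrt N/\log N$ spins (Theorem 5.1). For a suitable target, the optimal field on one particle depends, without decay, on a particle at the other end of the array (Corollary 5.2). These statements are unconditional.
- For $\gamma\ge\gamma_1$ and suitable targets on the square array, circuits of polynomial size cannot approximate $V$, approximate $\bar u_x$ to a fixed accuracy, or implement a nearly optimal bounded controller, unless $\mathrm{NP}\subset\mathrm{P/poly}$. Size $\exp(N^{1/2-\varepsilon})$ does not suffice under the non-uniform exponential time hypothesis (Theorem 6.1). On general graphs of a suitable bounded degree, even the value per particle is NP-hard to approximate (Theorem 6.2).

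The lower bounds hold however weak the exchange and however high the temperature. The reason is the precession term, which is not a gradient. Two neighbours that are driven around small loops accumulate an effective interaction proportional to the area swept by their relative position, and this area can be made arbitrarily large. Without precession, weakly coupled ensembles are tractable for every $\gamma$ (Theorem 3.1(c)).

Neural networks overcome the curse of dimensionality for several classes of semilinear and Bellman equations [16, 18]. Classical lower bounds in control [5, 9] let the dynamics or the costs vary over large classes. Here the dynamics is one homogeneous ferromagnet, the viscosity and horizon are fixed, and the cost is a sum of one-particle quadratic terms. The instance is encoded in the initial state alone. We know of no earlier lower bound of this kind.

The closest hardness results concern discrete spin systems: Barahona [3] for spin glasses, Sly and Sun [23] for regular graphs, and Goldberg, Jerrum and McQuillan [15] and Guo and Zhang [17] for planar graphs. The idea of storing a bit in the phase of a large subsystem comes from this literature. There the graph or the couplings are part of the input, and the interaction is known exactly. Our effective spins are only approximate and have no flip symmetry, so their phases must be balanced. We do this in Section 5 with a site-dependent version of the fixed-point argument of Pirogov and Sinai [22]. Section 4 uses the saturation method of Agrachev and Sarychev [1], in the bilinear form of Duca and Nersesyan [11]; see [13] for the heat equation and [8] for the sphere.

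Throughout, constants may depend on the material data and on $d$, but never on $N$. In computational statements the scalar parameters and $D$ are fixed and rational.

## 2. The state equation and the value function

We recall the results of [19, Theorems 3.1–3.2 and Section 4]. They apply successively on the intervals where $\widetilde{\mathbf m}$ is constant. If $\mathbf m(\cdot)$ solves (1.1) with $\mathbf u=0$, then
$$w(t,\mathbf m):=e^{-\beta V(t,\mathbf m)}=\mathbb E_{t,\mathbf m}\,e^{-F},\qquad F=\gamma\sum_x\int_t^T(1-m_x\cdot\widetilde m_x)\,ds.\tag{2.1}$$
The optimal feedback is
$$\bar u_x=-\frac{C_{\rm ext}}\lambda\,\Sigma(m_x)^\top\nabla_xV,\tag{2.2}$$
where $\nabla_x$ is the tangential gradient in $m_x$. On the tangent plane, $\Sigma^\top$ is $\sqrt{1+\alpha^2}$ times a rotation. Hence $\bar u_x$ and $\nabla_xV$ determine each other. From now on we take $t=0$.

**Pathwise form.** Let $R_x$ be the independent Brownian motions in $SO(3)$ defined by $d(R_xv)=\nu(R_xv)\times\circ\,dW_x$ and $R_x(0)=\mathrm{Id}$. The uncontrolled solution is $m_x=R_xy_x$, where
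$$\dot y_x=R_x^\top f_x(R\mathbf y).\tag{2.3}$$
This equation defines $\mathbf m$, and hence $F=F(R)$, for arbitrary measurable paths $R_x$ in $SO(3)$.

**Lemma 2.1.** *The following bounds hold uniformly in the paths and in $t\le T$, with $C$ independent of $\gamma$.*

1. *If $R$ is replaced by $R'$ and $k$ edges are deleted, then $\sum_x|m_x-m_x'|\le C\big(k+\sum_x\|R_x-R_x'\|_\infty\big)$.*
2. *If only $R_z$ is changed and $\operatorname{dist}(x,z)=j$, then $|m_x-m'_x|\le v_j:=2C^j/j!$.*
3. *The first and second derivatives of $F$ with respect to one initial spin are bounded by $C\gamma$.*

*Proof.* The right-hand side of (2.3) is Lipschitz in $(R,\mathbf y)$ for the $\ell^1$-norm over the particles, uniformly in $N$. Deleting an edge changes it by at most $C$. Gronwall's lemma gives 1. Applied to the first two variational equations, it gives 3.

For 2, let $h_j(t)$ be the largest difference at distance at least $j$ from $z$. Then $h_0\le2$. Since $|m_x-m_x'|=|y_x-y_x'|$ for $x\ne z$, we have $h_j(t)\le C\int_0^th_{j-1}$ for $j\ge1$. Iteration gives the claim. ∎

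By part 3, the derivatives $\nabla_xV$ and $\nabla_x^2V$ and the field $\bar u_x$ are bounded independently of $N$.

**Girsanov form.** Under $\mathbb P_0$ let $m_x=R_xm_x(0)$ be independent spherical Brownian motions. The uncontrolled law has density $\prod_xG_x$ with respect to $\mathbb P_0$, where, with an Itô integral,
$$G_x=\exp\Big(\frac1{\nu^2}\int_0^Tf_x\cdot dm_x-\frac1{2\nu^2}\int_0^T|f_x|^2dt\Big).\tag{2.4}$$
The factor $G_x$ depends only on the paths in the *star* of $x$, which consists of $x$ and its neighbours.

## 3. Algorithms for the value function and the optimal feedback

An algorithm *solves* Problem 1.1 if, given the graph, rational data $\widetilde{\mathbf m},t,\mathbf m$ and $\varepsilon>0$, it returns $V(t,\mathbf m)$ and $\bar{\mathbf u}(t,\mathbf m)$ within $\varepsilon$ with probability at least $3/4$. "Polynomial" refers to the input length and $1/\varepsilon$.

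**Theorem 3.1.**

(a) *There is $\gamma_0>0$ such that Problem 1.1 is solvable in polynomial time for $\gamma\le\gamma_0$.*

(b) *For every $\gamma$, it is solvable on the square array in time $e^{C_\gamma\sqrt N}$ times a polynomial.*

(c) *Let $\alpha>0$ and delete the precession term $m\times v$ from $\Sigma(m)v$. There is $J_0=J_0(T,\nu,\alpha,D,d)>0$ such that, for $J\le J_0$ and all fixed $\delta,\lambda,C_{\rm ext}$, the resulting problem is solvable in polynomial time.*

*Proof. Step 1: Reduction to sampling.* Since $\nabla_x^2V$ is bounded, difference quotients reduce the computation of $\bar{\mathbf u}$ to that of $V$.

The Euler–Maruyama scheme with rounded increments, followed by projection to $SO(3)$, produces a step function $\hat R_x$ with $\mathbb E\|\hat R_x-R_x\|_\infty\le\varepsilon'$. It uses polynomially many random bits in $1/\varepsilon'$. Replace $R_x$ by $\hat R_x$ for one particle at a time. Given the other paths, $F$ is $C\gamma$-Lipschitz in $R_x$ and ranges over an interval of length $C\gamma$, by Lemma 2.1. Each replacement therefore changes $\log w$ by at most $C_\gamma\varepsilon'$.

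We may thus work on a finite product space. There Euler's method evaluates $F$ at a cost polynomial in the input length and the inverse accuracy. Let $\pi_s$ have density proportional to $e^{-sF}$. Then
$$\log\mathbb Ee^{-F}=-\int_0^1\pi_s(F)\,ds .$$
The integrand is monotone and $|F|\le C_\gamma N$. So it suffices to draw polynomially many samples from the measures $\pi_s$, with inverse polynomial error in total variation.

We describe the samplers with exact values of $F$. An evaluation error $\varepsilon'$ changes their output law by at most $C\varepsilon'$ times the expected number of evaluations. Runs that are too long can be stopped, by Markov's inequality.

*Step 2: Proof of (a).* For $x\ne z$ let
$$c_{xz}=\sup|F(R)-F(R^x)-F(R^z)+F(R^{xz})|,$$
where the superscripts indicate which paths have been replaced. By Lemma 2.1, the term of $F$ belonging to $y$ contributes at most
$$2\gamma T\min\big(v_{\operatorname{dist}(x,y)},v_{\operatorname{dist}(z,y)}\big).$$
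Bound the minimum by the geometric mean and use $\sum_jd^j\sqrt{v_j}<\infty$. This gives $\sum_{x\ne z}c_{xz}\le C\gamma$, which is at most $1/2$ for $\gamma\le\gamma_0$.

Consider the chain which picks $x$ uniformly and resamples $R_x$ from its conditional law under $\pi_s$. A change of $R_z$ alters this law by at most $c_{xz}$ in total variation. Path coupling [7] contracts the expected Hamming distance by the factor $1-1/(2N)$, so the chain mixes in polynomial time. Each update is done by rejection sampling, with at most $e^{C\gamma}$ trials on average.

*Step 3: Proof of (b).* For a rectangle $Q$ let $F_Q$ be the functional of the ensemble consisting of $Q$ alone. Halve the longer side to get $Q',Q''$. By Lemma 2.1,
$$|F_Q-F_{Q'}-F_{Q''}|\le b_Q:=C\gamma\operatorname{diam}Q .$$
Sample the two halves recursively and independently. Accept with probability $\exp(-s(F_Q-F_{Q'}-F_{Q''})-b_Q)$, and otherwise start again. Single particles are sampled by rejection.

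The accepted sample has the correct law, and the expected number of trials is at most $e^{2b_Q}$. Along each branch of the recursion the diameters sum to $O(\ell)$. This proves (b).

*Step 4: Proof of (c).* The derivation of (2.1)–(2.2) is unchanged, with $\alpha^2$ in place of $1+\alpha^2$. Now $f_x=-\alpha\nabla_x\mathcal E$, where $\mathcal E=\frac12\sum_xm_x\cdot Dm_x-J\sum_{xy\in E}m_x\cdot m_y$. Itô's formula gives
$$\sum_x\log G_x=\frac\alpha{\nu^2}\big(\mathcal E(\mathbf m(0))-\mathcal E(\mathbf m(T))\big)+\int_0^T\Big(\frac\alpha2\Delta\mathcal E-\frac{\alpha^2}{2\nu^2}|\nabla\mathcal E|^2\Big)dt.$$
Work under $\mathbb P_0$, with $F-\sum_x\log G_x$ in place of $F$. This is a sum of bounded local terms, Lipschitz in $R$ and smooth in the initial state, so Step 1 applies. Each tracking term now involves a single path. Hence $\sum_{x\ne z}c_{xz}\le C(J+J^2)$ independently of $\gamma$, and the argument of Step 2 applies for small $J$. ∎

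## 4. Representation of the value function by Ising spins

We give each particle a *type* $\mathsf t\in\{0,1\}^2$. A *label* of that type is a pair $\sigma=(a,b)\in\{0,\pm1\}^2$ with $(|a|,|b|)=\mathsf t$. Thus a particle carries zero, one or two Ising spins.

Fix an even integer $p_0>d^2$. For $p=0,\dots,p_0$, consider on the product of the spheres in the star of $x$ the operator
$$\mathcal L_p=\frac{\nu^2}2\Delta+p\,f_x\cdot\nabla_x+\frac{p(p-1)}{2\nu^2}|f_x|^2 .$$
By the Girsanov and Feynman–Kac formulas, its semigroup computes $\mathbb P_0$-expectations weighted by $G_x^p$. Up to relabelling there are finitely many stars with types, including those of an isolated vertex. We treat all of them, and all $p$, simultaneously.

### 4.1. Saturation

For a family $\varphi=(\varphi_{\mathsf t})$ of functions on $\mathbb S^2$, write $[\varphi]=\sum_y\varphi_{\mathsf t_y}(m_y)$, summed over the star. A *pulse* of duration $\tau$ is the family of operators $\exp(\tau\mathcal L_p+[\varphi])$ with affine $\varphi_{\mathsf t}$.

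Let $\mathcal C$ be the closure of the set of pairs consisting of a finite product of pulses and its total duration. For operators we use strong convergence on continuous functions. These operators are positive, so $\|U\|=\|U1\|_\infty$. Composition is therefore jointly continuous, and $\mathcal C$ is closed under composition.

**Lemma 4.1.** *For all continuous $\varphi$, multiplication by $e^{[\varphi]}$ belongs to $\mathcal C$ with duration zero.*

*Proof.* For smooth $\psi$ there is a first-order operator $\mathcal B$ with smooth coefficients such that
$$e^{-[\psi]/\sqrt\tau}\,e^{\tau\mathcal L_p+[\varphi]}\,e^{[\psi]/\sqrt\tau}=\exp\Big(\tau\mathcal L_p+\sqrt\tau\,\mathcal B+\frac{\nu^2}2[|\nabla\psi|^2]+[\varphi]\Big).\tag{4.1}$$
As $\tau\to0$, the diffusion in the Feynman–Kac formula for the right-hand side stops moving, uniformly in its starting point. Hence (4.1) converges strongly to multiplication by $\exp(\frac{\nu^2}2[|\nabla\psi|^2]+[\varphi])$.

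Fix one type and let the functions vanish for the others. Let $\mathcal K$ be the closed linear space of those $\psi$ for which $e^{s[\psi]}$ lies in $\mathcal C$ with duration zero for all real $s$. By (4.1) with $\psi=0$, it contains the affine functions.

Suppose $\mathcal K$ contains the polynomials of degree at most $j$. Let $\psi_1,\psi_2,\dots$ be any $L^2(\mathbb S^2)$-orthonormal basis of these polynomials. By (4.1), every nonnegative multiple of $|\nabla\psi_i|^2$ is an attainable exponent. The sum $\sum_i|\nabla\psi_i|^2$ is rotation invariant and hence constant, so the negative multiples are attainable too.

By polarization, $\mathcal K$ contains $\nabla\psi\cdot\nabla\psi'$ for all $\psi,\psi'$ of degree at most $j$. For a unit vector $e$,
$$\nabla(e\cdot m)^j\cdot\nabla(e\cdot m)=j(e\cdot m)^{j-1}-j(e\cdot m)^{j+1}.$$
Thus $\mathcal K$ contains the polynomials of degree $j+1$. By induction and density it contains all continuous functions. Composing over the types finishes the proof. ∎

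### 4.2. The representation formula

Identify $\mathbb R^2$ with $\mathbb C$. Let
$$\chi(z)=\frac{(z,\,1-|z|^2/4)}{1+|z|^2/4}$$
be the stereographic chart with $\chi(0)=e_3$. A profile is *simple* if it is piecewise constant with values in $\{\pm e_1,\pm e_2,\pm e_3\}$.

**Theorem 4.2.** *Let $K\ne0$, $\kappa>0$ and $0<\eta<1$. There are a rational $r\in(0,1)$ and $\gamma_1<\infty$ such that the following holds for each $\gamma\ge\gamma_1$.*

*For every type $\mathsf t$ and every function $\theta$ from its labels to $[-1,1]$ there is a simple profile $\widetilde m^{\mathsf t,\theta}$. Its number of jumps is bounded by a constant $k_0$ independent of $\theta$. On any graph of degree at most $d$, choose types $\mathsf t_x$, functions $\theta_x$ and numbers $A_x\in\{0,\pm1\}$. Use the targets $\widetilde m^{\mathsf t_x,\theta_x}$ and the initial state $m_x=\chi(rA_x)$. Then*
$$w(0,\mathbf m)=\prod_x\big(c_xe^{-\kappa A_x^2/20}\big)\sum_\sigma\exp\Big(K\sum_{xy\in E}\sigma_x\cdot\sigma_y+\sum_xq_x(\sigma_x)\Big)\sum_{X\subset\Lambda}\rho(X,\sigma),\tag{4.2}$$
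*where $q_x(a,b)=\theta_x(a,b)+\kappa A_xab$, and:*

1. *$c_x>0$ is determined by $\theta_x$ and the types in the star of $x$.*
2. *$\rho(X,\sigma)$ depends on $\sigma,\theta,A$ only within the stars of $X$, and is continuous in $\theta$.*
3. *$\rho(\emptyset,\sigma)=1$, and $\rho(X\cup X',\sigma)=\rho(X,\sigma)\rho(X',\sigma)$ if the stars of $X$ are disjoint from those of $X'$.*
4. *$|\rho(X,\sigma)|\le\eta^{|X|}$.*

We use the small-time heat kernel expansion [4, Section 2.5], [14]. Let $k_t$ be the kernel of $\exp t(\frac{\nu^2}2\Delta+Y\cdot\nabla+c)$, with smooth $Y,c$, on a closed manifold of dimension $d'$. Uniformly for $\operatorname{dist}(m,m')$ below half the injectivity radius,
$$(2\pi\nu^2t)^{d'/2}k_t(m,m')=e^{-\operatorname{dist}(m,m')^2/(2\nu^2t)}(u_0+tu_1)+O(t^2).\tag{4.3}$$
The coefficients are smooth, and
$$u_0=j_0\exp\Big(\nu^{-2}\int_m^{m'}Y\Big),\qquad u_1(m,m)=\frac{\nu^2}{12}\mathrm{Scal}+c-\frac12\operatorname{div}Y-\frac{|Y|^2}{2\nu^2}.$$
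The integral runs along the geodesic. The factor $j_0$ depends only on the metric and equals $1$ on the diagonal.

*Proof. Step 1: Loops.* Let $k$ be the integer nearest to $K\nu^2/(16\pi Jr^2)$. To the label $\sigma=(a,b)$ attach the loop
$$z_\sigma(s)=r\big(10(1+\mathrm i)ab+\mathrm i\,a\,e^{4\mathrm iks}+2\mathrm i\,b\,e^{\mathrm iks}\big),\qquad0\le s\le2\pi .$$
Loops of different labels of one type are at least $2r$ apart at each $s$. Moreover,
$$\operatorname{Re}z_\sigma(0)=10r\,ab,\qquad\oint z_{\sigma'}\,d\bar z_\sigma=-8\pi\mathrm ikr^2\,\sigma\cdot\sigma'.\tag{4.4}$$
For type $(1,1)$ the starting points are $r$ times $(10,13)$, $(10,7)$, $(-10,-9)$, $(-10,-11)$. They lie on no circle or line, so their images under $\chi$ are affinely independent. Hence, for every type, $\theta$ extends to an affine function with $\theta(\chi(z_\sigma(0)))=\theta(\sigma)$. We choose the extension linearly in $\theta$.

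On the tangent plane at $e_3$, the map $\Sigma(e_3)$ is multiplication by $\alpha+\mathrm i$. In the chart, therefore,
$$f_x\cdot dm_x=\operatorname{Re}\Big[\Big((\alpha+\mathrm i)J\sum_{y\sim x}(z_y-z_x)+b_0+b_1z_x+b_2\bar z_x\Big)d\bar z_x\Big]+O(|z|^2)|dz_x|,$$
where the constants $b_0,b_1,b_2$ come from $D$. Let each particle of the star traverse the loop of its label. The remainder integrates to $O(|k|r^3)=O(r)$. By (4.4),
$$\nu^{-2}\oint f_x\cdot dm_x=\Psi_x(\sigma)+\mathrm{const}+O(r),\qquad\Psi_x(\sigma):=\frac K2\sum_{y\sim x}\sigma_x\cdot\sigma_y .\tag{4.5}$$
The constant depends on the types but not on the labels, and it stays bounded as $r\to0$. Only the precession, the term $\mathrm i$ in $\alpha+\mathrm i$, contributes to $\Psi_x$.

*Step 2: Pinning the paths to the loops.* Put $t_1=10r^2/(\kappa\nu^2)$. For a large integer $M$ let $h=(T-t_1)/M$ and $t_j=h$ for $2\le j\le M$. Let $P^0_\sigma=e_3$ and $P^j_\sigma=\chi(z_\sigma(2\pi\frac{j-1}{M-1}))$ for $1\le j\le M$. With $\mathsf p_t$ the transition density of one spherical Brownian motion, define for each type
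$$Q_j=\sum_\sigma\frac{\delta_{P^j_\sigma}}{\mathsf p_{t_j}(P^{j-1}_\sigma,P^j_\sigma)} .$$
Write $e^{t\mathcal L_p}Q_j$ for integration of the kernel of $e^{t\mathcal L_p}$ against the product of these measures over the star. Approximate $Q_j$ weakly by positive continuous densities. Since the kernel is continuous, Lemma 4.1 shows that
$$U_p=e^{t_1\mathcal L_p}Q_1\,e^{h\mathcal L_p}Q_2\cdots e^{h\mathcal L_p}Q_M$$
belongs to $\mathcal C$ with duration $T-h$.

For each type fix a continuous partition of unity $(\Pi_\sigma)$ on $\mathbb S^2$ with $\Pi_\sigma(P^M_\sigma)=1$. Apply $U_p$ to $\prod_ye^{\theta_y}\Pi_{\sigma_y}$ and evaluate at the initial state. The result is $\prod_ye^{\theta_y(\sigma_y)}$ times a sum over histories of labels ending at $\sigma$. Each step contributes a kernel of $\mathcal L_p$ divided by a kernel of $\mathcal L_0$. By (4.3), these ratios are as follows.

- In the first step all distances are $O(r)$ and $t_1\asymp r^2$. By (4.4) the ratio is
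$$(1+O(r))\prod_y\exp\frac{|z_{\sigma_y}(0)|^2-|z_{\sigma_y}(0)-rA_y|^2}{2\nu^2t_1}=(1+O(r))\prod_ye^{\kappa A_ya_yb_y-\kappa A_y^2/20}.$$
- In a later step without change of labels, the distance is $O_r(h)$. The ratio is
$$\exp\Big(\frac p{\nu^2}\int f_x\cdot dm_x-ph\Big(\frac12\operatorname{div}_xf_x+\frac{|f_x|^2}{2\nu^2}\Big)+O_r(h^2)\Big).$$
Here the terms quadratic in $p$ have cancelled.
- In a later step with a change of labels, the distance in the numerator is bounded below as $h\to0$. The ratio is $O_r(h^2)$.

Since $Mh\le T$, the histories with at least one change contribute $O_r(h)$ in total. Along the constant history, the coefficient of $ph$ is within $O(r)$ of its value at $(e_3,\dots,e_3)$. With (4.5), the whole sum is therefore
$$\exp\Big(p\big(\Psi_x(\sigma)+c_x'\big)+\sum_y\tilde q_y(\sigma_y)\Big)+O(r)+O_r(h),\qquad\tilde q_y:=q_y-\kappa A_y^2/20 .\tag{4.6}$$
Here $c'_x$ is bounded and independent of $\sigma,\theta,A$ and $p$.

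*Step 3: Realization by simple targets.* Choose $r$ small and then $h$ small. As $\tau\to0$,
$$\exp\Big(\tau\mathcal L_p+\sum_y\theta_y\Big)\prod_y\Pi_{\sigma_y}\longrightarrow\prod_ye^{\theta_y}\Pi_{\sigma_y}$$
uniformly, also in $\theta$. By (4.6), the value of $U_p1$ at the initial state stays bounded as $h\to0$. We may therefore use the left-hand side as terminal function, for any $\tau\le2h$, at an arbitrarily small error.

These terminal functions form a compact family. So we may next replace $U_p$ by a finite product of pulses of duration $T-\tau$, with $\tau$ close to $h$. This product does not depend on $\theta$ or $A$.

We have obtained affine potentials $g_y(t)\cdot m_y+g^0_y(t)$ on $[0,T]$. They depend only on $\mathsf t_y$ and $\theta_y$, continuously in the latter. Choose $\gamma_1$ so that all components of all $g_y$ are bounded by $\gamma_1/3$.

For $\gamma\ge\gamma_1$, divide $[0,T]$ into $k_1$ equal intervals. On an interval where $g_y$ has mean $\bar g$, let $\widetilde m_y$ spend the fraction $\frac16\pm\frac{\bar g_l}{2\gamma}$ of the time at $\pm e_l$, in a fixed order. Then $\gamma\widetilde m_y$ also has mean $\bar g$. Hence $|\int_0^T(\gamma\widetilde m_y-g_y)\cdot m_y\,dt|$ is at most $2\gamma T$ times the modulus of continuity of $m_y$ at scale $T/k_1$. Put
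$$\Phi_y=\exp\int_0^T(\gamma\widetilde m_y\cdot m_y+g_y^0)\,dt .$$
By dominated convergence as $k_1\to\infty$, we obtain
$$\mathbb E_0\Big[G_x^p\prod_y\Phi_y\,\Pi_{\sigma_y}(m_y(T))\Big]=\exp\Big(p(\Psi_x+c_x')+\sum_y\tilde q_y\Big)+o(1).\tag{4.7}$$
The successive choices make $o(1)$ arbitrarily small, uniformly in the star, $p$, $\sigma$, $\theta$ and $A$. The main term stays bounded above and below. The profile has at most $k_0=6k_1$ jumps and depends continuously on $\theta$ in $L^1$.

*Step 4: The expansion.* Let $n_y(\sigma_y)=\mathbb E_0[\Phi_y\Pi_{\sigma_y}(m_y(T))]$. Let $\mu^\sigma$ be the product probability measure with density $\prod_y\Phi_y\Pi_{\sigma_y}/n_y$. Applied to an isolated vertex with $p=0$, (4.7) gives $n_y=e^{\tilde q_y}+o(1)$. Define
$$1+\xi_x=n_x\,G_x\,e^{-\tilde q_x-\Psi_x-c_x'},\qquad\rho(X,\sigma)=\int\prod_{x\in X}\xi_x\,d\mu^\sigma .$$
Insert the partitions of unity into (2.1), written under $\mathbb P_0$, and expand $\prod_x(1+\xi_x)$. This gives (4.2) and properties 1–3.

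By (4.7), $\int(1+\xi_x)^pd\mu^\sigma=1+o(1)$ for $0\le p\le p_0$. The binomial formula gives $\int\xi_x^{p_0}d\mu^\sigma=o(1)$, so we can achieve $\|\xi_x\|_{L^{p_0}(\mu^\sigma)}\le\eta$. Colour the vertices with $d^2+1$ colours so that vertices of one colour have disjoint stars. Hölder's inequality over the colours, and independence within a colour, give property 4. ∎

## 5. The value function of the square array

The error in (4.2) is small per particle. In the plane its total size nevertheless far exceeds the differences we need to resolve. We will cancel it by the choice of $\theta$.

On $\Lambda=\{1,\dots,\ell\}^2$ put
$$\ell_0=\lceil4\log\ell\rceil,\qquad L=10\ell_0,\qquad n=\lfloor\ell/(2L)\rfloor .$$
For $1\le i\le n$ let $I_i=\{(2i-2)L+1,\dots,(2i-1)L\}$. The $i$-th horizontal *strip* is $\{1,\dots,\ell\}\times I_i$, and the $j$-th vertical strip is $I_j\times\{1,\dots,\ell\}$. Let $x_{ij}$ be a central site of the square in which they cross.

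For $A\in\{0,\pm1\}^{n\times n}$, let $|A|$ be the number of nonzero entries. Let $\mathbf m^A$ be the state which equals $\chi(rA_{ij})$ at $x_{ij}$ and $e_3$ elsewhere. We call $A$ *$d_0$-sparse* if each row and each column has at most $d_0$ nonzero entries.

**Theorem 5.1.** *Let $d_0\in\mathbb N$, $\kappa>0$ and $0<\varepsilon<1$. There are $r$ and $\gamma_1$ with the following property. For $\gamma\ge\gamma_1$ and all large $\ell$, there is a target on the square array such that, for every $d_0$-sparse $A$,*
$$\Big|\beta\big(V(0,\mathbf m^0)-V(0,\mathbf m^A)\big)+\frac{\kappa|A|}{20}-\log\Big(4^{-n}\sum_{a,b\in\{\pm1\}^n}e^{\kappa\,a^\top Ab}\Big)\Big|\le\varepsilon(|A|+1).\tag{5.1}$$
*The profile of each particle is simple, and its number of jumps is bounded independently of $\ell$.*

We use the cluster expansion of Kotecký and Preiss [20] in the following form. On a graph of bounded degree, give each finite connected set $P$ a real weight $z(P)$. Let $\Xi(U)$ be the sum of $\prod z(P)$ over families of pairwise disjoint and non-adjacent connected subsets of $U$. For every $\varepsilon_2>0$ there is $\varepsilon_1\in(0,\varepsilon_2]$ such that $|z(P)|\le\varepsilon_1^{|P|}$ implies $\Xi(U)>0$ and
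$$\log\Xi(U)=\sum_{Y\subset U\text{ connected}}\phi(Y),\qquad|\phi(Y)|\le\varepsilon_2^{|Y|}.\tag{5.2}$$
Here $\phi(Y)$ is a continuous function of the weights $z(P)$, $P\subset Y$.

*Proof. Step 1: Conventions.* Distances are taken in the maximum norm. Sites *touch* if their distance is at most one, and connectedness refers to this relation. A set is *small* if its diameter is at most $\ell_0$, and *large* otherwise. We write $\operatorname{box}Y$ for the smallest rectangle containing $Y$.

For connected $P$, let $\hat P$ be the union of $P$ and the bounded components of $\mathbb Z^2\setminus P$. Let $P^\circ$ consist of the sites of $\hat P$ that do not touch $P$. A set $U\subset\Lambda$ is *regular* if all components of $\mathbb Z^2\setminus U$ are large. In that case $P\subset U$ implies $\hat P\subset U$ for small connected $P$. The sets $P^\circ$ are regular.

Choose $\varepsilon_2$ so that, for every site $x$,
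$$\sum_{Y\text{ connected}:\ x\in\operatorname{box}Y}(e\,\varepsilon_2)^{|Y|}\le\varepsilon/2,\tag{5.3}$$
and let $\varepsilon_1$ be as in (5.2). The number $\eta$ will be chosen small in terms of $\varepsilon_1,d_0,\kappa$.

Apply Theorem 4.2 with $e^{-2K}=\eta$. A site carries a spin $a$ if it lies in a horizontal strip, and a spin $b$ if it lies in a vertical strip. Set $A_{x_{ij}}=A_{ij}$ and $A_x=0$ elsewhere, and call $x$ an *input site* if $A_x\ne0$.

A configuration $\sigma$ now consists of one Ising configuration on each strip. The *ground states* $s=(a,b)\in\{\pm1\}^{2n}$ are those that are constant on each strip. A *broken bond* is an edge of a strip along which the spins of that strip differ. Write $q(\sigma)=\sum_xq_x(\sigma_x)$. Up to a factor independent of $A$, we have $w(0,\mathbf m^A)=e^{-\kappa|A|/20}Z^A$, where
$$Z^A=\sum_{\sigma,X}\eta^{\#\text{broken bonds}}\,e^{q(\sigma)}\rho(X,\sigma).\tag{5.4}$$
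We call $\sigma$ *flat on $U$* if it agrees with some ground state on each small connected subset of $U$.

*Step 2: Contours.* Link two broken bonds of a strip $S$ if they are sides of a common unit square. Call the resulting classes *walls*. Every unit square of $S$ has an even number of sides in a wall $B$. So $B$ is the set of broken bonds of a function $\tau_B:S\to\{\pm1\}$, unique up to sign.

The *rim* of a rectangle consists of its sites that touch the complement. The support $\bar B$ of a wall contains the endpoints of its bonds. If one of these lies on the rim of $S$, we also include the rim of the rectangle
$$Q_B=\{x\in S:\operatorname{dist}(x,\operatorname{box}B)\le|B|\}.$$
Then $\bar B$ is connected and $|\bar B|\le14|B|$.

We claim that $\tau_B$ is constant on $Y\cap S$ whenever $Y$ is small, connected and disjoint from $\bar B$. Note that touching sites of $S$ which are not endpoints have the same value of $\tau_B$.

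- If no endpoint lies on the rim of $S$, then $\tau_B$ is constant on that rim. A path can leave or enter $S$ only through the rim, and the claim follows.
- Otherwise $Y$ is contained in $Q_B$ or disjoint from it. The claim is clear in the first case, and also if $S\setminus Q_B$ is connected. If it is not, then $3|B|+1\ge L$. The two components are then more than $\ell_0$ apart, so $Y$ meets at most one.

If $\bar B$ is small, the same argument applies to the unbounded component of its complement. We then normalize $\tau_B=1$ on that component. For other walls we fix the sign arbitrarily.

Give each $x\in X$ its star as support. A *contour* $\Gamma$ is a maximal collection of walls and elements of $X$ whose supports have a connected union $P_\Gamma$. It is small or large according to $P_\Gamma$. Let $\tau_\Gamma$ be the product of its $\tau_B$, each acting on the spins of its own strip. The formula $\sigma=s\prod_\Gamma\tau_\Gamma$ gives a bijection between pairs $(\sigma,X)$ and pairs consisting of a ground state $s$ and a family of contours with non-touching supports.

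The summand in (5.4) equals $e^{q(\sigma)}\prod_\Gamma\omega(\Gamma,\sigma)$, where $\omega(\Gamma,\sigma)$ depends only on the data in $P_\Gamma$. By Theorem 4.2 and the bound on $|\bar B|$,
$$|\omega(\Gamma,\sigma)|\le\eta^{|P_\Gamma|/14},\qquad\#\{\Gamma:P_\Gamma=P\}\le32^{|P|}.\tag{5.5}$$
By the claim, multiplication by $\tau_\Gamma$ preserves flatness off $P_\Gamma$. For small $\Gamma$ we have $\tau_\Gamma=1$ outside $\hat P_\Gamma$.

*Step 3: Local free energies.* Let $\mathcal Z$ be the compact convex set of systems $z(P,s)$, indexed by small connected $P\subset\Lambda$ and ground states $s$, such that $|z(P,s)|\le\varepsilon_1^{|P|}$ and $z(P,s)$ depends only on $s|_{\hat P}$. Large sets get weight zero. If $U$ is regular and $\sigma$ is flat on $U$, then $z(P,\sigma)$ is defined for $P\subset U$. This defines $\Xi(U,\sigma)$ and $\phi(Y,\sigma)$.

The box of a small set $Y$ meets at most one horizontal and one vertical strip. Choose a root $o(Y)\in\operatorname{box}Y$ which lies in every strip that the box meets. Then
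$$\psi_x(s_x)=\sum_{Y\text{ small}:\ o(Y)=x}\phi(Y,s)$$
depends only on $s_x$, and $|\psi_x|\le1/2$. Let $\partial U$ be the set of sites of $\Lambda\setminus U$ touching $U$. For $U$ regular and $\sigma$ flat on $U$,
$$\Big|\log\Xi(U,\sigma)-\sum_{x\in U}\psi_x(\sigma_x)\Big|\le|\partial U|+|U|e^{-\ell_0}.\tag{5.6}$$
Indeed, small sets $Y$ with $\operatorname{box}Y\subset U$ contribute equally to both sides. The box of any other small set that contributes meets $\partial U$. These sets and the large sets are bounded by (5.3).

*Step 4: The choice of $\theta$.* Given $\theta$ and $A$, define
$$(\mathcal Tz)(P,s)=\sum_{\Gamma:P_\Gamma=P}\omega(\Gamma,s\tau_\Gamma)\,\frac{e^{q(s\tau_\Gamma)}\,\Xi(P^\circ,s\tau_\Gamma)}{e^{q(s)}\,\Xi(P^\circ,s)} .\tag{5.7}$$
This depends on $s$ only through $s|_{\hat P}$. Put $g_x=q_x+\psi_x$ and $g(\sigma)=\sum_xg_x(\sigma_x)$. Consider the condition
$$\text{changing the spins of one strip arbitrarily changes }g\text{ by at most }2d_0(\kappa+1).\tag{5.8}$$

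Suppose (5.8) holds. The sets $\hat P\setminus P^\circ$ and $\partial P^\circ$ have at most $9|P|$ sites, and $|P^\circ|e^{-\ell_0}\le4$. By (5.6), the logarithm of the quotient in (5.7) is $g(s\tau_\Gamma)-g(s)+O(|P|)$. A small contour meets at most two strips, so this is at most $C_1|P|$ with $C_1=C_1(d_0,\kappa)$. By (5.5), we get $\mathcal Tz\in\mathcal Z$ provided that
$$32\,e^{C_1}\eta^{1/14}\le\varepsilon_1 .\tag{5.9}$$

First let $A=0$. For $z\in\mathcal Z$, take $\theta_x=-\psi_x$ in (5.7). Then $g=0$, so we obtain a continuous map of $\mathcal Z$ into itself. Brouwer's theorem gives a fixed point $z^0$, with local free energies $\psi^0_x$. We fix $\theta=-\psi^0$ from now on. This defines the target, and it does not depend on $A$.

Now let $A$ be $d_0$-sparse. Let $\mathcal Z_A$ consist of those $z\in\mathcal Z$ with $z(P,\cdot)=z^0(P,\cdot)$ whenever $\operatorname{box}P$ contains no input site. For such $z$,
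$$g_x=\kappa A_xab+\psi_x-\psi_x^0 .$$
The difference $\psi_x-\psi_x^0$ vanishes outside the crossing squares of the input sites. By (5.3), its maximum norms sum to at most $\varepsilon$ over each such square. Hence (5.8) holds, and for $s=(a,b)$,
$$|g(s)-\kappa\,a^\top Ab|\le\varepsilon|A| .\tag{5.10}$$
If $\operatorname{box}P$ contains no input site, (5.7) takes the value $z^0(P,s)$. Thus $\mathcal T$ maps the compact convex set $\mathcal Z_A$ into itself. Let $z$ be a fixed point.

*Step 5: Summation of the small contours.* Let $U$ be regular and $\sigma$ flat on $U$. We show that
$$\sum_{\{\Gamma\}}e^{q(\sigma')-q(\sigma)}\prod_\Gamma\omega(\Gamma,\sigma')=\Xi(U,\sigma),\qquad\sigma'=\sigma\prod_\Gamma\tau_\Gamma,\tag{5.11}$$
where the sum runs over non-touching families of small contours in $U$. We use induction on $|U|$.

Call a member of a family *outer* if its support lies in no $\hat P$ of another member. The sets $\hat P$ of the outer contours do not touch each other. All remaining contours lie in the corresponding sets $P^\circ$, and they change no spin outside them.

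Fix the outer contours and sum over the rest. By the induction hypothesis, each outer contour $\Gamma$ with support $P$ gives the factor
$$\omega(\Gamma,\sigma\tau_\Gamma)\,e^{q(\sigma\tau_\Gamma)-q(\sigma)}\,\Xi(P^\circ,\sigma\tau_\Gamma).$$
Since $\mathcal Tz=z$, summing over $\Gamma$ with support $P$ gives $z(P,\sigma)\Xi(P^\circ,\sigma)$. This is the decomposition of $\Xi(U,\sigma)$ according to its outer sets, which proves (5.11).

*Step 6: The large contours.* Fix $s$ and a family of large contours whose supports have $k$ sites in total. Let $\sigma$ be $s$ multiplied by their $\tau_\Gamma$. Let $U$ be the set of sites of $\Lambda$ not touching their supports. Then $U$ is regular, $\sigma$ is flat on $U$, and $|\Lambda\setminus U|\le9k$.

Small contours in $U$ change no spin outside $U$. By (5.11), the sum over them in (5.4) is
$$e^{q(\sigma)}\,\Xi(U,\sigma)\prod_{\Gamma\text{ large}}\omega(\Gamma,\sigma).$$
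Note that $Ne^{-\ell_0}\le\ell^{-2}$. For $k=0$, (5.6) shows that this expression equals $e^{g(s)+O(\ell^{-2})}$.

For $k>0$, the configurations $\sigma$ and $s$ differ in at most $2k$ strips. By (5.6) and (5.8),
$$e^{q(\sigma)}\,\Xi(U,\sigma)\le e^{g(s)+C_2k},\qquad C_2=C_2(d_0,\kappa).$$
We choose $\eta$ so that (5.9) also holds with $C_2$. By (5.5) and (5.3), all nonempty families together contribute, in absolute value, at most
$$e^{g(s)}\Big(\exp\Big(\sum_{P\text{ large}}\varepsilon_1^{|P|}\Big)-1\Big)=O(\ell^{-2})\,e^{g(s)} .$$
Therefore $Z^A=(1+O(\ell^{-2}))\sum_se^{g(s)}$. In particular, $Z^0=(1+O(\ell^{-2}))4^n$. Together with (5.10), this proves (5.1). ∎

For linear-quadratic network problems, the optimal feedback decays with distance under suitable hypotheses [24]. This fails for Problem 1.1.

**Corollary 5.2.** *For all sufficiently large $\gamma$ there is $c>0$, independent of $\ell$, with the following property. For large $\ell$ and a suitable simple target on the square array, there are two states $\mathbf m,\mathbf m'$ differing only at one site $y$, and a site $x$ with $\operatorname{dist}(x,y)\ge\ell/2$, such that $|\bar u_x(0,\mathbf m)-\bar u_x(0,\mathbf m')|\ge c$.*

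*Proof.* Apply Theorem 5.1 with $d_0=2$, $\kappa=1$ and $\varepsilon=1/50$. For $s,s'=\pm1$, let $A^{ss'}$ have entries $A_{11}=s$, $A_{nn}=s'$, $A_{1n}=A_{n1}=1$, and zeros elsewhere. The average in (5.1) equals $\cosh^41+ss'\sinh^41$. Hence
$$\beta\Big|\sum_{s,s'}ss'\,V(0,\mathbf m^{A^{ss'}})\Big|\ge2\log\frac{1+\tanh^41}{1-\tanh^41}-\frac25>\frac12 .$$
Apply the mean value theorem along the arc on which the spin at $x=x_{11}$ moves from $\chi(-r)$ to $\chi(r)$. At some point of this arc, the values of $\nabla_xV$ for the two positions of the spin at $y=x_{nn}$ differ by at least $1/(4r\beta)$. The claim follows from (2.2). ∎

## 6. Computational lower bounds

Write $\mathrm{mc}(H)$ for the size of a maximum cut of a graph $H$. Dinur's quasilinear PCP theorem [10] and the linear-size reductions of Papadimitriou and Yannakakis [21] give the following.

**Gap Max-Cut.** *There are $d_0\ge2$, $\varepsilon_0>0$ and a polynomial-time map from 3-CNF formulas with $k$ clauses to pairs $(H,c_*)$. The graph $H$ has degree at most $d_0$, and its total number of vertices and edges is $n'\le k(\log k)^{O(1)}$. If the formula is satisfiable, then $\mathrm{mc}(H)\ge c_*$. Otherwise $\mathrm{mc}(H)\le c_*-2\varepsilon_0n'$.*

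The *non-uniform exponential time hypothesis* states that satisfiability of such formulas has no Boolean circuits of size $2^{o(k)}$.

Fix a field bound $U<\infty$, which may exceed the bound on $\bar u_x$ from Section 2. A *digital controller of size $S$* reads the state at the times $jT/S$. Each coordinate $\xi$ is read as $\lfloor S\xi+\upsilon\rfloor$, with independent $\upsilon$ uniform on $[0,1]$. After each reading, a Boolean circuit with at most $S$ gates computes fields $|u_x|\le U$ from all readings so far. The fields are held until the next reading.

**Theorem 6.1.** *For all material data there is $\gamma_1$ with the following property. If $\gamma\ge\gamma_1$, there are $c>0$ and, for each large $\ell$, one simple target on the square array, with a bounded number of jumps per particle, for which the following three tasks are hard:*

1. *to compute $V(0,\mathbf m)$ within $c\sqrt N/\log N$, from the first $\ell$ binary digits of each coordinate of $\mathbf m$;*
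2. *to compute $\bar u_x(0,\mathbf m)$ within $c$, from $x$ and the same digits;*
3. *to achieve, with a digital controller, an expected cost of at most $V(0,\mathbf m)+c\sqrt N/\log N$ from every initial state $\mathbf m$.*

*Precisely, suppose that one of these tasks is performed for all large $\ell$ by circuits, or controllers, of size $S(N)$. If $S$ is polynomially bounded, then $\mathrm{NP}\subset\mathrm{P/poly}$. If $S(N)\le\exp(N^{1/2-\varepsilon})$ for some $\varepsilon>0$, then the non-uniform exponential time hypothesis fails.*

*Proof. Step 1: The reduction.* Apply Theorem 5.1 with the above $d_0$, with $\kappa=6/\varepsilon_0$ and with $\varepsilon=1/2$. By (2.1), we may round the jump times to $O(\log\ell)$ digits and change $\beta V$ by less than $1/10$.

For formulas with $k$ clauses choose $\ell=k(\log k)^{O(1)}$ such that $n\ge n'$ always holds. Replace $H$ by $\lfloor n/n'\rfloor$ disjoint copies. It then has at most $n$ vertices and edges, and the gap is at least $\varepsilon_0n$.

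Following Alon and Naor [2], let $A$ be the signed vertex–edge incidence matrix of $H$, padded with zeros. It is $d_0$-sparse, $|A|\le2n$, and
$$\max_{a,b}a^\top Ab=\max_a\sum_{ij\text{ edge of }H}|a_i-a_j|=2\,\mathrm{mc}(H).$$
By (5.1),
$$\Big|\beta\big(V(0,\mathbf m^0)-V(0,\mathbf m^A)\big)+\frac{\kappa|A|}{20}-2\kappa\,\mathrm{mc}(H)\Big|\le3n .$$
The values of $2\kappa\,\mathrm{mc}(H)$ in the two cases are separated by at least $12n$. So satisfiability is decided once $V(0,\mathbf m^0)-V(0,\mathbf m^A)$ is known within $2n/\beta$.

We show that, for small $c$, each task yields this difference by a circuit of size $(NS)^{O(1)}$. Since $N=k^2(\log k)^{O(1)}$, both assertions then follow. For task 1 this is immediate, because $n\asymp\sqrt N/\log N$.

*Step 2: Task 2.* Pass from $\mathbf m^0$ to $\mathbf m^A$ by moving the at most $2n$ input spins one after another, along arcs of length at most one. By (2.2), the circuit gives $\nabla_xV$ along these arcs within $O(c)$. Since $\nabla_x^2V$ is bounded, a bounded number of quadrature nodes per arc gives a total error $O(cn)$.

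*Step 3: Task 3.* The expected cost of the controller is at least $V(0,\mathbf m)$. It therefore suffices to estimate this cost within $1$ by simulation.

Use the pathwise form (2.3), including the control term, with the paths $\hat R_x$ of Section 3 and Euler's method, both at accuracy $\varepsilon'$. Use the same variables $\upsilon$, rounded to accuracy $\varepsilon'$. As long as all readings agree, the true and the simulated system receive the same bounded fields. By the Gronwall estimate of Lemma 2.1, their $\ell^1$-distance up to the first disagreement has mean at most $C_UN\varepsilon'$.

Two numbers $\xi,\xi'$ give different readings with probability at most $S|\xi-\xi'|+\varepsilon'$. Hence some reading differs with probability at most $C_US^2N\varepsilon'$. The cost is bounded by a constant times $N$. So an inverse polynomial $\varepsilon'$ and polynomially many runs suffice.

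Taking a median of repeated estimates makes the failure probability smaller than $3^{-n^2}$. One choice of the random bits is then correct for all $A$, and we build it into the circuit. ∎

On general graphs no balancing of phases is needed, and the hardness persists at an error proportional to $N$.

**Theorem 6.2.** *For all material data and all sufficiently large $\gamma$, there is one simple profile with the following property. Let every particle have this target and start at $e_3$. Given a graph of degree at most $d_0$, it is NP-hard to compute $V(0,\mathbf m)/N$ within $1/\beta$.*

*Proof.* Apply Theorem 4.2 on the graph $H$, with all types equal to $(1,0)$, $\theta=0$, $A=0$ and $K=-3/\varepsilon_0$. Join vertices at distance at most two. For this adjacency, $\sum_X\rho(X,\sigma)$ is a sum of the form $\Xi(\Lambda)$. By (5.2) it lies between $e^{-N}$ and $e^N$ if $\eta$ is small. Hence
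$$\Big|-\beta V(0,\mathbf m)-\sum_x\log c_x-K|E|-2|K|\,\mathrm{mc}(H)\Big|\le2N .$$
The number $c_x$ depends only on the degree of $x$. Replace these finitely many numbers and the jump times by fixed rationals, at an additional error of at most $2N$.

An approximation of $V$ within $N/\beta$ now gives $2|K|\,\mathrm{mc}(H)$ within $5N$. The gap is $4|K|\varepsilon_0n'\ge12N$, so satisfiability is decided. ∎

**Remark 6.3.** Theorem 6.1 concerns a single Bellman equation for each $N$ and allows unlimited precomputation. It therefore applies to any representation of $V$ or $\bar{\mathbf u}$ that can be evaluated in finite precision at a cost polynomial in its size. This includes neural networks and tensor trains, however they are trained.

**Remark 6.4.** The hard targets are designed for the purpose and oscillate rapidly, at a rate independent of $N$. We make no claim of hardness for the particular switching profiles simulated in [19]. The threshold $\gamma_1$ is not explicit, and the range $\gamma_0<\gamma<\gamma_1$ remains open.
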